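\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.65cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\oa}{\overline\alpha}
\newcommand{\orho}{\overline\rho}
\newcommand{\oW}{\overline W}
\DeclareMathOperator{\CRM}{CRM}

\title{An elementary proof of the microclustering and power-law properties
of non-exchangeable random partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Benedetto, Caron and Teh constructed random partitions whose clusters grow
sublinearly with the sample size. They determined the almost sure asymptotics of
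the cluster sizes, of the number of clusters and of the proportion of clusters of
each size. We give a short, self-contained proof of these results. The main step is
to count at most $r$ items from each cluster. The mean of this capped count has a
representation whose limit follows from dominated convergence, and the number of
clusters of size $r$ is its second difference in $r$. One calculation then covers
every index $\sigma\in[0,1]$. The proof uses no variance estimate, Tauberian
theorem, monotone density theorem or Potter bound. It also shows that the second
moment assumption on the L\'evy measure and the assumptions on the density of the
base measure can be dropped.
\end{abstract}

\section{Introduction}

A random partition of $\mathbb N$ is a consistent sequence $(\Pi_n)_{n\ge1}$ of
random partitions of $\{1,\dots,n\}$, whose blocks are called clusters. Its
suitability as a model for large datasets is usually judged from three statistics of
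$\Pi_n$: the size $m_{n,j}$ of the $j$th cluster to appear, the number $K_n$ of
clusters, and the number $K_{n,r}$ of clusters with exactly $r$ items.

Under exchangeability, the behaviour of $K_n$ and $K_{n,r}$ is described by the
theory of infinite urn schemes \cite{Karlin,GHP}, which includes power laws for
$K_{n,r}/K_n$. The cluster sizes are much more constrained. By Kingman's theorem
\cite{Kingman}, a cluster either remains a singleton or takes a positive fraction of
the sample. Miller et al.\ \cite{Miller} argued that tasks such as entity resolution
call for clusters of size $o(n)$, a property they named \emph{microclustering}.

Di Benedetto, Caron and Teh \cite{DCT} obtained microclustering and power laws
together, in a non-exchangeable model driven by a completely random measure. Their
main result \cite[Propositions 3 and 5, Corollaries 4 and 6]{DCT} involves two
indices $\xi>0$ and $\sigma\in[0,1]$. It gives almost sure equivalents of $m_{n,j}$
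and $K_n$, of respective orders $n^{1/(\xi+1)}$ and $n^{(\sigma+\xi)/(\xi+1)}$ up to
explicit slowly varying factors, and it identifies the limit of $K_{n,r}/K_n$.

Our aim is to prove this result in full by simpler means. Let $S_r$ be the number of
items that remain when every cluster is cut down to at most $r$ items. We use three
properties of these capped counts.
\begin{itemize}
\item The number of clusters is $S_1$, and the number of clusters of size $r$ is
$2S_r-S_{r-1}-S_{r+1}$.
\item In continuous time, $S_r$ is a sum of $r$ Poisson processes. The ordinary
strong law therefore makes it equivalent to its mean.
\item Its mean is an average of rescaled copies of a single monotone function, which
does not depend on $r$. Dominated convergence gives the asymptotics, with a
positive constant for every $r$ and every $\sigma\in[0,1]$.
\end{itemize}

Section~\ref{sec:background} lists the facts about Poisson processes that we use.
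Section~\ref{sec:model} recalls the model and introduces the capped counts. The
asymptotic results are stated in Section~\ref{sec:properties}, under the same numbers
as in \cite{DCT}, and are transferred to multigraphs in Section~\ref{sec:graphs}.
Section~\ref{sec:discussion} compares the argument with earlier work. The Appendix
contains the remaining proofs, including those of all the facts on regular variation
that we need.

\section{Background material}\label{sec:background}

For a measure $\beta$ on $\R_+$ we write $\overline\beta(t)=\beta([0,t])$. The
relation $f\sim g$ means $f/g\to1$. Limits are taken as $t$ or $n$ tends to infinity
unless stated otherwise, and relations between random quantities hold almost surely.

\subsection{Poisson processes}

We use the following standard facts \cite[Chapters 4 and 5]{LP}. Let $\eta$ be a
Poisson process with $\sigma$-finite, non-atomic mean measure $\mu$. If its points
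receive independent marks and the marked points are sent through a measurable map,
the image is again a Poisson process (marking and mapping theorems). For measurable
$f\ge0$, the Mecke formula states that
\begin{equation}\label{eq:mecke}
\E\sum_{x\in\eta}f(x,\eta\setminus\{x\})=\int\E[f(x,\eta)]\,\mu(dx).
\end{equation}
When $f$ depends only on $x$, this is Campbell's formula.

\subsection{Completely random measures}

Let $\alpha$ be a non-atomic measure on $\R_+$ that is finite on bounded sets, and let
$\rho\neq0$ be a measure on $(0,\infty)$ with
$\int\min(1,\omega)\rho(d\omega)<\infty$. A completely random measure with base
measure $\alpha$ and L\'evy measure $\rho$, or $\CRM(\alpha,\rho)$, is the locally
finite random measure
\[
W=\sum_j\omega_j\delta_{\vartheta_j},
\]
where $\{(\omega_j,\vartheta_j)\}$ is a Poisson process with mean measure
$\rho(d\omega)\alpha(d\theta)$. Put
\[
\kappa=\int\omega\,\rho(d\omega),\qquad
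\orho(x)=\rho((x,\infty)),\qquad
V(t)=\int\min(t\omega,1)\,\rho(d\omega).
\]
The constant $\kappa$ is denoted $\kappa(1,0)$ in \cite{DCT}. The function $V$ is
finite and nondecreasing, and for $y>0$ and $0\le s\le t$,
\begin{equation}\label{eq:dom}
yV(s/y)=\int\min(s\omega,y)\,\rho(d\omega)\le(1+y)V(t).
\end{equation}

All our almost sure statements come from the following form of the strong law.

\begin{lemma}\label{lem:slln}
If $\kappa<\infty$ and $\oa(t)\to\infty$, then $\oW(t)\sim\kappa\,\oa(t)$. In
particular, a Poisson counting process on $\R_+$ whose mean function is finite,
continuous and unbounded is equivalent to its mean.
\end{lemma}

\begin{proof}
Let $Y(s)$ be the mass of $[0,s]$ under a $\CRM(\mathrm{Lebesgue},\rho)$. Its
increments over consecutive unit intervals are i.i.d.\ with mean $\kappa$, so
$Y(s)\sim\kappa s$ by the strong law of large numbers and monotonicity. The processes
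$\oW$ and $Y\circ\oa$ are right-continuous and have independent increments with the
same distributions, so they have the same law. For the second claim take
$\rho=\delta_1$.
\end{proof}

\section{Non-exchangeable random partitions}\label{sec:model}

Let $W$ be a $\CRM(\alpha,\rho)$ with $\alpha(\R_+)=\infty$. In the model of
\cite{DCT}, the items are the points $(\tau,\theta)$ of a process which, given $W$, is
Poisson with mean measure $\ind{\theta\le\tau}\,d\tau\,W(d\theta)$. The arrival
times $\tau$ then form a Poisson process of rate $\oW(t)$, and can be listed as
$\tau_{(1)}<\tau_{(2)}<\cdots$ with $\tau_{(n)}\to\infty$. The partition $\Pi_n$
groups the first $n$ items according to their labels $\theta$.

Equivalently, atom $j$ starts at time $\vartheta_j$ to produce items at rate
$\omega_j$. The number of items it has produced by time $t$, and the arrival time of
its $i$th item, are
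\[
X_j(t)=P_j\big(\omega_j(t-\vartheta_j)_+\big),\qquad
T_{j,i}=\vartheta_j+G_{j,i}/\omega_j .
\]
Here the $P_j$ are unit-rate Poisson processes, independent of each other and of $W$,
with jump times $G_{j,1}<G_{j,2}<\cdots$. We write $P$ and $G_i$ for generic copies,
so that $G_i$ is $\mathrm{Gamma}(i,1)$. The numbers of items, of clusters and of
clusters of size $r$ at time $t$ are
\[
N(t)=\sum_jX_j(t),\qquad K(t)=\sum_j\ind{X_j(t)\ge1},\qquad
K_r(t)=\sum_j\ind{X_j(t)=r}.
\]
Let $M_j(t)$ be the size at time $t$ of the $j$th cluster to appear, and let
$\omega_j^*$ be the weight of its atom. At $t=\tau_{(n)}$, the quantities $N$, $K$,
$K_r$ and $M_j$ equal $n$, $K_n$, $K_{n,r}$ and $m_{n,j}$.

For integers $r\ge0$, define the \emph{capped count}
\[
S_r(t)=\sum_j\min\{X_j(t),r\}.
\]
Since $2\min(x,r)-\min(x,r-1)-\min(x,r+1)=\ind{x=r}$ for every integer $x$, we have
\begin{equation}\label{eq:diff}
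K(t)=S_1(t),\qquad K_r(t)=2S_r(t)-S_{r-1}(t)-S_{r+1}(t)\quad(r\ge1).
\end{equation}
The next proposition requires no moment or regular variation assumption.

\begin{proposition}\label{prop:cap}
For every $r\ge1$,
\begin{equation}\label{eq:mean}
\E[S_r(t)]=\int_0^t\E\left[G_r\,V\!\left(\frac{t-\theta}{G_r}\right)\right]
\alpha(d\theta)<\infty,
\end{equation}
and $S_r(t)\sim\E[S_r(t)]$ almost surely.
\end{proposition}

\begin{proof}
We start from Wald's identity
\begin{equation}\label{eq:wald}
\E\min\{P(x),r\}=\E\min\{x,G_r\},\qquad x\ge0.
\end{equation}
To check it, write the left side as $\sum_{i=1}^r\Pr(G_i\le x)$. Its derivative is
$\sum_{i=1}^re^{-x}x^{i-1}/(i-1)!=\Pr(P(x)<r)=\Pr(G_r>x)$, which is also the
derivative of the right side. Both sides vanish at $0$.

By Campbell's formula and \eqref{eq:wald},
\[
\E[S_r(t)]=\int_0^t\!\int\E\min\{\omega(t-\theta),G_r\}\,\rho(d\omega)\,\alpha(d\theta).
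\]
Integrating first in $\omega$ and using \eqref{eq:dom} gives \eqref{eq:mean}, with the
bound $(1+r)V(t)\oa(t)$.

Next, $S_r(t)=\sum_{i=1}^r\#\{j:T_{j,i}\le t\}$. For fixed $i$, the times
$(T_{j,i})_j$ form a Poisson process by the marking and mapping theorems. Its mean
function is finite by \eqref{eq:mean}, continuous because $G_i$ has a density, and
unbounded because $W$ has infinitely many atoms. By Lemma~\ref{lem:slln} each of the
$r$ terms is equivalent to its mean, and hence so is their sum.
\end{proof}

\section{Asymptotic properties}\label{sec:properties}

We work under the following assumptions, in which $\ell$ and $L$ are slowly varying at
infinity (see Appendix~\ref{app:rv}).
\begin{itemize}
\item[(A1)] $\kappa<\infty$.
\item[(A2)] $\orho(x)\sim x^{-\sigma}\ell(1/x)$ as $x\downarrow0$, for some
$\sigma\in[0,1]$.
\item[(A3)] $\oa(t)\sim t^\xi L(t)$ as $t\to\infty$, for some $\xi>0$.
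\end{itemize}
In \cite{DCT} it is further assumed that $\int\omega^2\rho(d\omega)<\infty$ and that
$\alpha$ has a continuous, monotone density. The statements below therefore contain
theirs. We begin with the number of items and the cluster sizes.

\begin{proposition}\label{prop:size}
Under (A1) and (A3), almost surely,
\[
N(t)\sim\frac{\kappa}{\xi+1}\,t^{\xi+1}L(t),
\]
and $X_j(t)\sim\omega_jt$ and $M_j(t)\sim\omega_j^*t$ for all $j\ge1$.
\end{proposition}

To pass from time to sample size, let $g(x)=x^{1/(\xi+1)}L^*_{\xi+1}(x)$ be an
asymptotic inverse of $t^{\xi+1}L(t)$. This means that $g(x)\to\infty$ and
$g(x)^{\xi+1}L(g(x))\sim x$. One such function is obtained by inverting $t\,\oa(t)$.
Another is written in \cite{DCT} through a de Bruijn conjugate, and any choice will
do. Set
\[
h(x)=\left(\frac{\xi+1}{\kappa}\right)^{1/(\xi+1)}L^*_{\xi+1}(x)\,x^{1/(\xi+1)}.
\]

\begin{corollary}[Microclustering property]\label{cor:micro}
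Under (A1) and (A3), the function $L^*_{\xi+1}$ is slowly varying and, almost surely,
\[
t\sim h(N(t)),\qquad m_{n,j}\sim\omega_j^*\,h(n)\quad\text{for all }j\ge1.
\]
With $\psi(t)=\int(1-e^{-t\omega})\rho(d\omega)$, the weight of the first cluster has
law
\begin{equation}\label{eq:first}
\Pr(\omega_1^*\in d\omega)=\omega\,\rho(d\omega)\int_0^\infty\!\!\int_0^\tau
e^{-\omega(\tau-\theta)}\,e^{-\int_0^\tau\psi(\tau-u)\alpha(du)}\,
\alpha(d\theta)\,d\tau .
\end{equation}
\end{corollary}

We turn to the numbers of clusters. Let
\[
C=\frac{\Gamma(\sigma+1)\Gamma(\xi+1)}{\Gamma(\sigma+\xi+1)},\qquad
\ell_\sigma(t)=
\begin{cases}
\Gamma(1-\sigma)\,\ell(t)&\text{if }\sigma<1,\\[2pt]
\int_t^\infty y^{-1}\ell(y)\,dy&\text{if }\sigma=1,
\end{cases}
\]
and let $q_r$ be the coefficient of $z^r$ in $1-(1-z)^\sigma$, namely
\[
q_r=\frac{\sigma}{r!}\prod_{i=1}^{r-1}(i-\sigma),\qquad r\ge1.
\]

\begin{proposition}\label{prop:number}
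Under (A2) and (A3), almost surely,
\[
K(t)\sim C\,L(t)\,\ell_\sigma(t)\,t^{\sigma+\xi},\qquad
\frac{K_r(t)}{K(t)}\to q_r\quad\text{for all }r\ge1.
\]
\end{proposition}

This single statement contains the three regimes of \cite{DCT}. For $\sigma=0$ every
$q_r$ vanishes. For $\sigma=1$ we have $q_1=1$ and $q_r=0$ when $r\ge2$. For
$0<\sigma<1$, Stirling's formula gives the power law
\[
q_r=\frac{\sigma\,\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}
\sim\frac{\sigma}{\Gamma(1-\sigma)}\,r^{-1-\sigma}\qquad(r\to\infty).
\]

\begin{corollary}\label{cor:power}
Under (A1)--(A3), almost surely,
\[
K_n\sim\widetilde\ell(n)\,n^{(\sigma+\xi)/(\xi+1)},\qquad
\frac{K_{n,r}}{K_n}\to q_r\quad\text{for all }r\ge1,
\]
where $\widetilde\ell$ is the slowly varying function
\[
\widetilde\ell(n)=C\left(\frac{\xi+1}{\kappa}\right)^{(\sigma+\xi)/(\xi+1)}
L^*_{\xi+1}(n)^{\sigma+\xi}\,L(h(n))\,\ell_\sigma(h(n)).
\]
\end{corollary}

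\begin{example}
Take $0<\sigma<1$, $\orho(x)=x^{-\sigma}(1+x)^{\sigma-3/2}$ and
$\alpha(d\theta)=(1+\sin\theta)\,d\theta$. The second moment of $\rho$ is infinite and
the density of $\alpha$ is not monotone, so both additional assumptions of \cite{DCT}
fail. Still, (A1)--(A3) hold with $\xi=1$, $\ell=L=1$ and
$\kappa=\sqrt\pi\,\Gamma(1-\sigma)/\Gamma(3/2-\sigma)$. Hence $K_{n,r}/K_n\to q_r$ and
\[
m_{n,j}\sim\omega_j^*\left(\frac{2n}{\kappa}\right)^{1/2},\qquad
K_n\sim\frac{\Gamma(1-\sigma)}{1+\sigma}\left(\frac{2n}{\kappa}\right)^{(1+\sigma)/2}.
\]
\end{example}

\section{Random partitions and random multigraphs}\label{sec:graphs}

Following \cite{DCT}, take the clusters as vertices and let the $k$th edge join the
clusters of items $2k-1$ and $2k$. After $n$ edges there are $K_{2n}$ vertices, of
which $K_{2n,r}$ have degree $r$, and vertex $j$ has degree $m_{2n,j}$. Under
(A1)--(A3), Corollaries~\ref{cor:micro} and~\ref{cor:power} at sample size $2n$ give
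\[
m_{2n,j}\sim2^{1/(\xi+1)}\omega_j^*\,h(n),\qquad
K_{2n}\sim\widetilde\ell(n)\,(2n)^{(\sigma+\xi)/(\xi+1)},\qquad
\frac{K_{2n,r}}{K_{2n}}\to q_r .
\]
This recovers \cite[Corollary 9]{DCT}, where the denominator $\xi+1$ in the exponent
for $K_{2n}$ is misprinted as $1+\sigma$.

\section{Discussion}\label{sec:discussion}

The model and the limits are due to Di Benedetto, Caron and Teh, and theirs is the only
earlier proof known to us. The recent work of Ascolani, Beraha and Favaro
\cite[Appendix C]{ABF}, for instance, takes these limits from \cite{DCT}. From that
proof we keep the use of the marking theorem, the treatment of $X_j(t)$ conditionally
on $W$, and the evaluation at $\tau_{(n)}$. The remaining steps compare as follows.

\begin{center}\small
\begin{tabular}{@{}p{.18\textwidth}p{.41\textwidth}p{.34\textwidth}@{}}
\toprule
Step & Proof in \cite{DCT} & Present proof\\
\midrule
Strong law for $N$ &
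Asymptotics of the mean and variance, then a cited convergence lemma &
Lemma~\ref{lem:slln} for $W$, then for $N$ given $W$\\[3pt]
Strong laws for $K$ and $K_r$ &
Variances, Borel--Cantelli and monotone interpolation &
Lemma~\ref{lem:slln} again\\[3pt]
Asymptotics of their means &
Cited Tauberian estimates for $\psi$ and all its derivatives, asymptotics of the
density of $\alpha$, and a convolution lemma based on Potter's bounds &
Dominated convergence in \eqref{eq:mean}, with the bound \eqref{eq:dom} and the
elementary Lemmas~\ref{lem:mono} and~\ref{lem:V}\\[3pt]
Limit of $K_r/K$ &
Separate cases $\sigma=0$, $0<\sigma<1$, $\sigma=1$ &
One second difference\\
\bottomrule
\end{tabular}
\end{center}

The individual tools are classical. The monotone counts of boxes with at least $r$
balls are standard in urn schemes \cite{Karlin}, \cite[Section 4]{GHP}, where the
limits $q_r$ also arise. Ben-Hamou, Boucheron and Ohannessian
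\cite[proof of Proposition 4.4]{BBO} write the means of these counts as gamma
integrals of the tail function, which is the closest precedent we know for
\eqref{eq:mean}. The point process of $r$th arrivals is studied for deterministic
frequencies by Derbazi, Gnedin and Marynych \cite{DGM}. There it is only approximately
Poisson, whereas here it is exactly Poisson because the atoms are.
Lemma~\ref{lem:mono} is a standard property of monotone regularly varying functions,
and Lemma~\ref{lem:V} is a special case of Karamata's integration theorem
\cite{BGT}, \cite[Section VIII.9]{Feller}.

The step we have not seen elsewhere is the passage through $S_r$ and Wald's identity.
It replaces the tail $\orho$, which may be singular at the origin, by the function
$V$, for which the dominating bound \eqref{eq:dom} is immediate. It also removes the
boundary cases, since all the $S_r$ have the same order even when the $K_r$ do not.
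When $q_r=0$ the method gives $K_r=o(K)$, as stated in \cite{DCT}, but no finer rate.

Finally, Miller et al.\ \cite{Miller} define microclustering through the largest
cluster, and this version also follows from Proposition~\ref{prop:size}. Colour the
atoms independently and uniformly with $d$ colours. Each colour gives a copy of the
model with L\'evy measure $\rho/d$, so its share of the items tends to $1/d$. Every
cluster has a single colour and $d$ is arbitrary, so $\max_jm_{n,j}/n\to0$ almost
surely.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By Lemma~\ref{lem:slln}, $\oW(t)\sim\kappa t^\xi L(t)$. For $0<u\le1$ the ratio
$\oW(ut)/\oW(t)$ therefore tends to $u^\xi$, and it is at most $1$. By bounded
convergence,
\[
\int_0^t\oW(s)\,ds=t\,\oW(t)\int_0^1\frac{\oW(ut)}{\oW(t)}\,du
\sim\frac{\kappa}{\xi+1}\,t^{\xi+1}L(t).
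\]
Given $W$, the processes $N$ and $X_j$ are Poisson with mean functions
$\int_0^t\oW(s)\,ds$ and $\omega_j(t-\vartheta_j)_+$. Lemma~\ref{lem:slln}, applied
conditionally, gives their asymptotics, simultaneously for the countably many $j$.
Each $M_j$ is one of the processes $X_k$, with $\omega_j^*=\omega_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:number}]
Fix $r\ge1$ and take $t$ large enough that $\oa(t)>0$. Let $U$ be uniform on $(0,1)$
and independent of $G_r$. Since $\oa$ is continuous, we can define $B_t$ as the
smallest number in $[0,1]$ with
\[
\oa(tB_t)=U\,\oa(t).
\]
Then $tB_t$ has law $\alpha(d\theta)/\oa(t)$ on $[0,t]$, and \eqref{eq:mean} reads
\begin{equation}\label{eq:ratio}
\frac{\E[S_r(t)]}{\oa(t)V(t)}
=\E\left[\frac{G_r\,V\big(t(1-B_t)/G_r\big)}{V(t)}\right].
\end{equation}
By the converse part of Lemma~\ref{lem:mono} applied to $\oa$, we have
$B_t\to B=U^{1/\xi}\in(0,1)$. By Lemma~\ref{lem:V}, $V$ is regularly varying with
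index $\sigma$. The direct part of Lemma~\ref{lem:mono} then shows that the variable
in brackets tends to $G_r^{1-\sigma}(1-B)^\sigma$. By \eqref{eq:dom} it is at most
$1+G_r$, so dominated convergence shows that \eqref{eq:ratio} tends to
\[
\E[G_r^{1-\sigma}]\int_0^1(1-b)^\sigma\,\xi b^{\xi-1}\,db
=\frac{\Gamma(r+1-\sigma)}{\Gamma(r)}\,C .
\]
Proposition~\ref{prop:cap} and Lemma~\ref{lem:V} now give, almost surely for all
$r\ge1$,
\[
S_r(t)\sim a_r\,C\,L(t)\,\ell_\sigma(t)\,t^{\sigma+\xi},\qquad
a_r=\frac{\Gamma(r+1-\sigma)}{\Gamma(r)\,\Gamma(2-\sigma)} .
\]
As $a_1=1$, the case $r=1$ is the claim on $K(t)$. With $a_0=0$, identity
\eqref{eq:diff} gives
\[
K_r(t)/K(t)\to2a_r-a_{r-1}-a_{r+1}.
\]
By the binomial series, $\sum_{r\ge1}a_rz^{r-1}=(1-z)^{\sigma-2}$. Multiplying by
$-(1-z)^2$ shows that $2a_r-a_{r-1}-a_{r+1}$ is the coefficient of $z^r$ in
$-(1-z)^\sigma$, which is $q_r$.
\end{proof}

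\begin{proof}[Proof of Corollary~\ref{cor:micro}]
The function $F(t)=\kappa\,t\,\oa(t)/(\xi+1)$ is nondecreasing and regularly varying
with index $\xi+1$, and $F(h(x))\sim x$ by the definition of $h$. We apply the converse
part of Lemma~\ref{lem:mono} to $F$ twice. From $F(h(cx))/F(h(x))\to c$ we get
$h(cx)/h(x)\to c^{1/(\xi+1)}$, so $L^*_{\xi+1}$ is slowly varying. From
$F(t)\sim N(t)\sim F(h(N(t)))$ we get $t\sim h(N(t))$. In particular
$\tau_{(n)}\sim h(n)$, and $m_{n,j}=M_j(\tau_{(n)})\sim\omega_j^*h(n)$.

The triples $(\omega_j,\vartheta_j,T_{j,1})$ form a Poisson process with mean measure
\[
\omega e^{-\omega(\tau-\theta)}\ind{\theta\le\tau}\,\rho(d\omega)\,\alpha(d\theta)\,d\tau .
\]
The probability that no triple has its last coordinate below $\tau$ is therefore
$\exp\{-\int_0^\tau\psi(\tau-u)\alpha(du)\}$. The first cluster corresponds to the
triple with the smallest last coordinate, so \eqref{eq:mecke} gives \eqref{eq:first}.
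\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The limit of $K_{n,r}/K_n$ is Proposition~\ref{prop:number} along $t=\tau_{(n)}$. The
function $H=C\,\Gamma(2-\sigma)\,\oa\,V$ is nondecreasing, regularly varying with index
$\sigma+\xi$, and equivalent to $K$. Since $\tau_{(n)}\sim h(n)$,
Lemma~\ref{lem:mono} gives
\[
K_n\sim H(\tau_{(n)})\sim H(h(n))\sim\widetilde\ell(n)\,n^{(\sigma+\xi)/(\xi+1)}.
\]
The same lemma gives $H(h(cx))/H(h(x))\to c^{(\sigma+\xi)/(\xi+1)}$, so
$\widetilde\ell$ is slowly varying.
\end{proof}

\section{Background on regular variation and technical lemmas}\label{app:rv}

A measurable, eventually positive function $f$ is \emph{regularly varying} with index
$a$ if $f(ct)/f(t)\to c^a$ for every $c>0$. It is \emph{slowly varying} if this holds
with $a=0$. The two lemmas below use only this definition.

\begin{lemma}\label{lem:mono}
Let $f:\R_+\to\R_+$ be nondecreasing and regularly varying with index $a$. Let
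$t_n\to\infty$, $s_n\ge0$ and $0<c<\infty$. If $s_n/t_n\to c$, then
$f(s_n)/f(t_n)\to c^a$. The converse holds when $a>0$.
\end{lemma}

\begin{proof}
Take $0<c_-<c<c_+$, so that $f(c_\pm t_n)/f(t_n)\to c_\pm^a$. If $s_n/t_n\to c$, then
$f(c_-t_n)\le f(s_n)\le f(c_+t_n)$ for large $n$. Conversely, if
$f(s_n)/f(t_n)\to c^a$ with $a>0$, these inequalities are strict for large $n$, which
forces $c_-t_n<s_n<c_+t_n$. In both cases let $c_\pm\to c$.
\end{proof}

\begin{lemma}\label{lem:V}
Under (A2), $V$ is regularly varying with index $\sigma$, and
$\Gamma(2-\sigma)V(t)\sim t^\sigma\ell_\sigma(t)$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $V(t)=\int_0^1\orho(u/t)\,du$. As
$\orho(x/c)/\orho(x)\to c^\sigma$ when $x\downarrow0$, the ratio
$\orho(u/(ct))/\orho(u/t)$ tends to $c^\sigma$ uniformly in $u\in(0,1]$. Hence
$V(ct)/V(t)\to c^\sigma$.

It remains to match the two cases in the definition of $\ell_\sigma$. If $\sigma=1$,
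the substitution $u=t/y$ gives
$V(t)=t\int_t^\infty\orho(1/y)\,y^{-2}\,dy\sim t\,\ell_1(t)$. In particular
$\ell_1(t)$ is finite for large $t$. If $\sigma<1$, then
\[
(1-2^{\sigma-1})V(t)\sim V(t)-\tfrac12V(2t)=\int_{1/2}^1\orho(u/t)\,du
\sim\orho(1/t)\int_{1/2}^1u^{-\sigma}du .
\]
The last step is bounded convergence, since for $u\ge1/2$ we have
$\orho(u/t)/\orho(1/t)\le\orho(1/(2t))/\orho(1/t)\to2^\sigma$. The last integral equals
$(1-2^{\sigma-1})/(1-\sigma)$, so $(1-\sigma)V(t)\sim t^\sigma\ell(t)$. Multiplying by
$\Gamma(1-\sigma)$ completes the proof.
\end{proof}

\end{document}
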